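\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KLD}[2]{\operatorname{KL}(#1\,\|\,#2)}
\newcommand{\sref}[1]{\S\ref{#1}}

\title{Mode collapse as divergence minimization in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether the objective of a generative adversarial network (GAN) causes mode collapse has long been disputed. It has been suggested that the answer lies in the left and right tail weights of the f-divergence being minimized, and that a heavier right tail could restore diversity. We determine what happens, with an optimal critic, as the dimension grows. Suppose the generator is free to give each mode its correct mass but fits the modes unequally well. Then at a fixed point of training almost all of its mass lies on one mode, unless the right tail weight is exactly $2$ and the left is below $2$. More generally, every f-divergence either collapses on one of two explicit problems or is asymptotically equivalent to maximum likelihood. Collapse also occurs in a Gaussian model that contains the data distribution. There it lasts for a time exponential in the dimension, and we compute the exponent from the tail weights.
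\end{abstract}

\section{Introduction}

Generative adversarial networks (GANs) \citep{goodfellow2014} often produce convincing samples from only part of the data distribution. Whole categories of object can be missing from their output \citep{bau2019}. It is natural to blame the training objective for this \emph{mode collapse}, but that explanation has been contested \citep{goodfellow2016}.

\citet{shannon2020} made the question precise. They identified the f-divergence minimized by non-saturating training, the softened reverse KL, and described f-divergences by a pair of \emph{tail weights} $(L,R)$. They suggested that the tail weights $(2,0)$ of softened reverse KL account for good sample quality and poor diversity, and that a right tail weight such as $3/2$ might improve diversity. They did not prove a result connecting tail weights to the trained generator. The rigorous results we know on mode-seeking divergences concern models that are unable to represent several modes.

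We study generators that can cover every mode at no cost, in the limit of large dimension $n$. Our main result classifies the mode weights at a fixed point of training for all tail weights (\sref{sec:classification}). Barring exact ties between modes, a single mode takes almost all the mass unless $R=2$ and $L<2$. For $R<2$, which includes both saturating and non-saturating training, the best fitted mode survives and the others have mass exponentially small in $n$. For $R>2\ge L$, usually regarded as strongly covering, the \emph{worst} fitted mode survives.

The exceptional divergences select the same models as maximum likelihood in the limit. Our second result shows that this is unavoidable, with no assumption on the tails of $f$: an f-divergence that avoids collapse on two explicit problems ranks high-dimensional models as KL does (\sref{sec:dichotomy}). So no fixed f-divergence combines the mode coverage of maximum likelihood with a different standard of fit within a mode.

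Our third result concerns a Gaussian model that contains the data distribution (\sref{sec:dynamics}). Training from a random initialization learns one mode and drops the others when $R<2$. With the mode weights kept optimal, a mode at initial squared distance $v$ is recovered after time
\[
\exp\left(\tfrac12\max(1,L-1)\min(1,2-R)\,v+o(n)\right).
\]
For $R\ge2$ the time is $O(\log n)$.

\section{f-GAN training in high dimensions}

In this section we set up notation and find the objective that an f-GAN \citep{nowozin2016} minimizes in the limit. The data distribution is $p$, the generator distribution is $q$, and the two are mutually absolutely continuous. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between uses.

\subsection{Formulation}

A \emph{defining function} is a twice continuously differentiable $f:(0,\infty)\to\reals$ with $f''>0$ and $f(1)=f'(1)=0$. Write $d=\log(p/q)$ for the optimal critic, and put
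\[
D_f(p,q)=\E_q f(e^d),\qquad b(z)=e^zf'(e^z)-f(e^z).
\]
Then $b(0)=0$ and $b'(z)=e^{2z}f''(e^z)>0$. The generator loss is $-\E_q b(d)$. Its gradient, with the optimal critic held fixed, is the gradient of $D_f$. Saturating training has $b'(z)=2\sigma(z)$ and non-saturating training has $b'(z)=2\sigma(-z)$, where $\sigma$ is the logistic function \citep{shannon2020}. We assume an optimal critic throughout.

The divergence has tail weights $(L,R)$ if $f''(u)\sim C_Lu^{-L}$ as $u\to0$ and $f''(u)\sim C_Ru^{R-3}$ as $u\to\infty$, where $C_L,C_R>0$. Put
\[
l=2-L,\qquad r=R-1,\qquad l_0=\min(l,0),\qquad r_0=\max(r,0).
\]
Then $b'(z)\sim C_Le^{lz}$ at $-\infty$ and $b'(z)\sim C_Re^{rz}$ at $+\infty$. Integration gives the following bounds on $b_\pm=\max(\pm b,0)$:
\begin{equation}\label{eq:bounds}
\begin{aligned}
b_+&\le Ce^{\alpha z}\ \ (\alpha>0,\ \alpha\ge r),&
b_+&\ge ce^{rz}-C\ \ (r>0),&
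b_+&\le C|z|\ \ (r\le0),\\
b_-&\le Ce^{\alpha z}\ \ (\alpha<0,\ \alpha\le l),&
b_-&\ge ce^{lz}-C\ \ (l<0),&
b_-&\le C|z|\ \ (l\ge0).
\end{aligned}
\end{equation}

Now let $(p,q)$ depend on $n$. We call the pair \emph{regular} if all exponential moments of $d$ are finite and
\[
\Lambda(\alpha)=\lim_{n\to\infty}\frac1n\log\E_qe^{\alpha d}
\]
exists and is finite, differentiable and strictly convex on $\reals$. This says that the generator makes a fixed, possibly tiny, error per coordinate. Examples are i.i.d.\ sequences with distinct marginals and bounded log ratio, finite Markov chains with distinct positive transition matrices, and Gaussians with common covariance at squared Mahalanobis distance $an$. The last has $\Lambda(\alpha)=a\alpha(\alpha-1)/2$.

We have $\Lambda(0)=\Lambda(1)=0$, and $\Lambda(\alpha)/(\alpha-1)$ is the R\'enyi divergence per coordinate. The numbers $K=-\Lambda'(0)>0$ and $\bar K=\Lambda'(1)>0$ are the reverse KL and KL per coordinate. For real $x,y,\tau$ define
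\[
\Gamma_{x,y}(\tau)=
\begin{cases}
\min_{\alpha\in[y,x]}\{\Lambda(\alpha)+\alpha\tau\},&y\le x,\\
\max_{\alpha\in[x,y]}\{\Lambda(\alpha)+\alpha\tau\},&y>x.
\end{cases}
\]
This is locally Lipschitz in $(x,y,\tau)$.

\begin{lemma}\label{lem:ld}
Let $(p,q)$ be regular.
\begin{enumerate}
\item[(a)] The variable $d/n$ tends to $-K$ under $q$ and to $\bar K$ under $p$. Under either law, deviations of fixed size have exponentially small probability and $\E e^{|d|/n}$ is bounded.
\item[(b)] Let $\phi>0$ be continuous with \emph{exponents} $(x,y)$, meaning that $z^{-1}\log\phi(z)$ tends to $x$ at $-\infty$ and to $y$ at $+\infty$. If $s/n\to\tau$ then $n^{-1}\log\E_q\phi(d+s)\to\Gamma_{x,y}(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $p$ the function $\Lambda(\alpha)$ is replaced by $\Lambda(1+\alpha)$. Part (a) follows from the Chernoff bound and from $\E e^{|d|/n}\le(\E e^d+\E e^{-d})^{1/n}$.

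For (b), first take $\phi=e^\chi$, where $\chi(z)=xz$ for $z<0$ and $\chi(z)=yz$ for $z\ge0$. The G\"artner--Ellis theorem gives a large deviation principle for $d/n$ with rate $\Lambda^*$, the convex conjugate of $\Lambda$. Varadhan's lemma, whose moment condition holds because $\Lambda$ is finite, then gives the limit $\sup_z\{\chi(z+\tau)-\Lambda^*(z)\}$ \citep[Theorems 2.3.6 and 4.3.1]{dembo1998}. Now $\chi(z)$ is the minimum of $\alpha z$ over $[y,x]$ if $y\le x$, and the maximum over $[x,y]$ otherwise. Exchanging the two optimizations, by the minimax theorem in the first case, gives $\Gamma_{x,y}(\tau)$. A general $\phi$ lies between $ce^{\chi-\eps|z|}$ and $Ce^{\chi+\eps|z|}$ for each $\eps>0$, so the result follows by continuity of $\Gamma$.
\end{proof}

\subsection{The limiting objective}

Up to an increasing transformation, $D_f$ converges to a quantity that depends only on the tails of $f$.

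\begin{theorem}\label{thm:limit}
Let $(p,q)$ be regular and let $f$ have tail weights $(L,R)$. Then
\[
\begin{aligned}
-n^{-1}\log(M-D_f)&\to\Psi=-\Gamma_{l,r}(0)&&\text{if }\max(L,R)<2,\\
n^{-1}D_f&\to\Psi=C_LK\,\ind_{L=2}+C_R\bar K\,\ind_{R=2}&&\text{if }\max(L,R)=2,\\
n^{-1}\log D_f&\to\Psi=\max\{\Lambda(l)\ind_{L>2},\,\Lambda(r)\ind_{R>2}\}&&\text{if }\max(L,R)>2,
\end{aligned}
\]
where $M=\int_0^\infty\min(1,x)f''(x)\,dx$. In each case $\Psi>0$.
\end{theorem}

\begin{proof}
In the first case let $A(u)=\int_0^\infty\min(u,x)f''(x)\,dx$. Since $f+A$ is affine and $\E_qe^d=1$, we have $M-D_f=\E_qA(e^d)$. The function $A(e^z)$ has exponents $(\min(l,1),r_0)$, so Lemma~\ref{lem:ld} applies. Here $l>0$ and $r<1$, and $\Lambda$ is negative on $(0,1)$ and has its minimum there. Hence $\Gamma_{\min(l,1),r_0}(0)=\Gamma_{l,r_0}(0)=\Gamma_{l,r}(0)<0$.

In the other cases split the divergence into left and right mismatches:
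\begin{equation}\label{eq:split}
D_f=\E_q\left[f(e^d)\ind_{d<0}\right]+\E_p\left[e^{-d}f(e^d)\ind_{d>0}\right].
\end{equation}
As $z\to-\infty$, $f(e^z)$ is bounded if $L<2$, asymptotic to $C_L|z|$ if $L=2$, and of order $e^{lz}$ if $L>2$. The first term is accordingly $O(1)$, $C_LKn+o(n)$ or $e^{n\Lambda(l)+o(n)}$. Likewise the second is $O(1)$, $C_R\bar Kn+o(n)$ or $e^{n\Lambda(r)+o(n)}$.
\end{proof}

A \emph{regular family} is a family $q_\lambda$, with $\lambda$ in a compact metric space, such that $(p,q_{\lambda_n})$ is regular whenever $\lambda_n\to\lambda$, with $\Lambda$ depending only on $\lambda$. By Theorem~\ref{thm:limit}, every limit point of minimizers of $D_f$ over such a family minimizes $\Psi$. Thus saturating training minimizes the Chernoff information $-\min_{[0,1]}\Lambda$ in the limit, and non-saturating training minimizes reverse KL.

\section{Mode collapse}

In this section we find the mass that a trained generator gives to each mode. We first derive a balance equation that holds in any dimension, and then solve it for large $n$.

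\subsection{Mode weights at a fixed point}

Partition the data space in any way into $k\ge2$ regions, which we call modes. Conditioning on the regions gives
\[
p=\sum_j\pi_jp_j,\qquad q=\sum_jw_jq_j .
\]
The true weights $\pi_j>0$ do not depend on $n$. We assume the generator can vary $w$ while leaving the $q_j$ unchanged. In particular $w=\pi$ is always available. Put
\[
d_j=\log(p_j/q_j),\qquad s_j=\log(\pi_j/w_j),\qquad B_j(s)=\E_{q_j}b(d_j+s).
\]
Then $D_f(p,q)=\sum_jw_j\E_{q_j}f(e^{d_j+s_j})$. These expectations are finite for all shifts in every setting we consider.

\begin{lemma}\label{lem:balance}
For fixed $q_1,\dots,q_k$, the divergence has exactly one stationary point $w$ in the open simplex, and it is the minimizer. It is characterized by $B_1(s_1)=\dots=B_k(s_k)$. The common value $\mu$ satisfies
\begin{equation}\label{eq:level}
\max_jB_j(\log\pi_j)\le\mu\le\max_jB_j(0).
\end{equation}
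\end{lemma}

\begin{proof}
The divergence is convex in $w$, and $\partial D_f/\partial w_j=-B_j(s_j)$. Each $B_j$ is an increasing bijection from $\reals$ to $(b(-\infty),b(\infty))$, so exactly one $\mu$ satisfies $\sum_j\pi_j\exp(-B_j^{-1}(\mu))=1$. The bounds hold because $s_j\ge\log\pi_j$ for all $j$ and $s_j\le0$ for some $j$.
\end{proof}

We call these weights \emph{balanced}. Every fixed point of training has balanced weights, whether or not the $q_j$ are optimal.

For non-saturating training the lemma has a simple consequence in any dimension. Balance says that $\E_{q_j}\log(1+e^{-d_j-s_j})$ does not depend on $j$. This quantity is at least $\KLD{q_j}{p_j}-s_j$. It is at most $\KLD{q_j}{p_j}+\log(1+e^{-s_j})$, since $\E_{q_j}\log(1+e^{d_j+s_j})\le\log(1+e^{s_j})$ by Jensen's inequality. Hence, whenever the reverse KL divergences are finite,
\begin{equation}\label{eq:finite}
\frac{w_j}{\pi_j}\le\left(1+\frac{w_i}{\pi_i}\right)
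\exp\bigl(\KLD{q_i}{p_i}-\KLD{q_j}{p_j}\bigr)\qquad\text{for all }i,j.
\end{equation}
With $10^6$ coordinates, a difference in fit of $10^{-5}$ nats per coordinate puts a factor $e^{-10}$ on the right side.

\subsection{Classification by tail weights}\label{sec:classification}

We can now state the main result. An index $j$ refers to the pair $(p_j,q_j)$. Let $\Psi_*=\min_j\Psi_j$ and $K_*=\min_jK_j$. For $R<2$, let $\rho_j=-\Lambda_j(r)/r$ if $r>0$ and $\rho_j=K_j$ otherwise, so that $0<\rho_j\le K_j$.

\begin{theorem}\label{thm:collapse}
Let every $(p_j,q_j)$ be regular, let $f$ have tail weights $(L,R)$, and let $w$ be balanced.
\begin{enumerate}
\item[(a)] If $R=2$ and $L<2$, then $w\to\pi$.
\item[(b)] If $L,R<2$, then $-n^{-1}\log w_j$ tends to the unique root $\tau$ of $\Gamma^{(j)}_{l,r_0}(\tau)=-\Psi_*$. This root is positive whenever $\Psi_j>\Psi_*$.
\item[(c)] If $L=2$ and $R<2$, then $-n^{-1}\log w_j\to\min(K_j-K_*,\rho_j)$.
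\item[(d)] If $L=R=2$, then $w_j=O(1/n)$ whenever $K_j>K_*$.
\item[(e)] If $\max(L,R)>2$, suppose that the two terms in the maximum defining each $\Psi_j$ differ. Let $\xi_j=-\Psi_j$ if the first is larger and $\xi_j=\Psi_j$ otherwise. Then $w_j$ is exponentially small whenever $\xi_j<\max_i\xi_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $B_j$ is increasing, $s_j>s$ exactly when $B_j(s)<\mu$. In each case we estimate $B_j$ and compare it with $\mu$.

(a) The function $\psi(z)=e^{-z}b_+(z)$ is bounded and tends to $C_R$ at $+\infty$, and
\begin{equation}\label{eq:change}
\E_{q_j}b_+(d_j+s)=e^s\,\E_{p_j}\psi(d_j+s).
\end{equation}
Also $b_-$ is bounded. By Lemma~\ref{lem:ld}(a), $B_j(s)\to b(-\infty)+C_Re^s$ for each fixed $s$. This limit is strictly increasing and the same for all $j$. Some $s_j$ is nonnegative and some is nonpositive, so $\mu\to b(-\infty)+C_R$ and every $s_j\to0$.

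(b) The function $b-b(-\infty)$ has exponents $(l,r_0)$. Thus $n^{-1}\log(B_j(s)-b(-\infty))\to\Gamma^{(j)}_{l,r_0}(\tau)$ when $s/n\to\tau$. At $\tau=0$ the limit is $-\Psi_j$, so \eqref{eq:level} gives $n^{-1}\log(\mu-b(-\infty))\to-\Psi_*<0$. The function $\Gamma^{(j)}_{l,r_0}$ is continuous, nondecreasing, and nonnegative for $\tau\ge K_j$. It is strictly increasing where it is negative, since the optimal $\alpha$ is then positive. So the root exists, is unique, and is the limit of $s_j/n$.

(c) Let $s/n\to\tau$. Since $b(z)\sim C_Lz$ at $-\infty$, Lemma~\ref{lem:ld}(a) gives
\[
n^{-1}\E_{q_j}b_-(d_j+s)\to C_L\max(K_j-\tau,0).
\]
If $\tau<\rho_j$ then $\E_{q_j}b_+(d_j+s)\to0$ by \eqref{eq:bounds}, taking $\alpha=r$ when $r>0$ and $\alpha$ small otherwise. If $r>0$ and $\tau>\rho_j$, this expectation is exponentially large. Therefore $B_j(s)/n\to-C_L(K_j-\tau)$ for $\tau<\rho_j$, while $\liminf B_j(s)/n\ge0$ for $\tau>\rho_j$. By \eqref{eq:level}, $\mu/n\to-C_LK_*$, and the claim follows.

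(d) The same estimate for $b_-$, together with $b_+\le Ce^z$, gives $B_j(s)=-C_LK_jn+o(n)+O(e^s)$ for $s=O(\log n)$. Take $i$ with $K_i=K_*$ and $\eps$ small. Then $B_j(\log(\eps n))<B_i(\log\pi_i)\le\mu$ for large $n$, so $w_j\le\pi_j/(\eps n)$.

(e) Let $|s|\le\eps n$, with $\eps$ small and $n$ large. By \eqref{eq:bounds}, $\E_{q_j}b_-(d_j+s)$ is $O(n)$ if $L\le2$ and $e^{n\Lambda_j(l)+O(\eps n)}$ otherwise. Similarly $\E_{q_j}b_+(d_j+s)$ is $O(e^{\eps n})$ if $R\le2$ and $e^{n\Lambda_j(r)+O(\eps n)}$ otherwise. Hence
\[
B_j(s)=\operatorname{sign}(\xi_j)\,e^{n|\xi_j|+O(\eps n)}.
\]
If $\xi_j<\xi_i$, then $B_j(\eps n)<B_i(\log\pi_i)\le\mu$ for small $\eps$, so $w_j\le e^{-\eps n}$.
\end{proof}

To illustrate, take Gaussian modes with squared errors $a_jn$, and let $a_*=\min_ja_j$.
\begin{itemize}
\item Saturating training gives $-n^{-1}\log w_j\to(a_j-\sqrt{a_ja_*})/2$.
\item Non-saturating training and reverse KL both give $(a_j-a_*)/2$. For modes of similar difficulty this is about twice the saturating exponent.
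\item Tail weights $(2,3/2)$ give $\min((a_j-a_*)/2,\,a_j/4)$. The heavier right tail leaves the exponent unchanged unless $a_j>2a_*$.
\end{itemize}

One might hope that training the $q_j$ would equalize their errors and so create a tie. For $R<2$ the opposite happens: shared parameters are devoted entirely to one mode.

\begin{corollary}\label{cor:shared}
Let $R<2$, and let $q_{1,\lambda},\dots,q_{k,\lambda}$ be regular families with a shared parameter. Suppose that $\min_{j,\lambda}\Psi_j(\lambda)$ is attained only with $j=1$. Then global minimizers $(w,\lambda)$ of $D_f$ have $w_1\to1$, and every limit point of $\lambda$ minimizes $\Psi_1$.
\end{corollary}

\begin{proof}
We show that Theorem~\ref{thm:limit} holds for $\min_wD_f$ with limit $\Psi_*$. If $L<2$, then $w_jA(\pi_ju/w_j)$ is at most $A(u)$, and it equals $\pi_jA(u)$ when $w_j=\pi_j$. So $M-\min_wD_f$ lies between $\sum_j\pi_j\E_{q_j}A(e^{d_j})$ and $\sum_j\E_{q_j}A(e^{d_j})$.

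If $L\ge2$, the estimates following \eqref{eq:split} also hold for $\E_{q_j}f(e^{d_j+s})$ with $s$ bounded. For the lower bound, keep only the modes with $w_j\ge\eps$, which have total weight at least $1-k\eps$, and let $\eps\to0$ after $n\to\infty$. For the upper bound, give weight $e^{-n^2}$ to all modes but a best one. Each of them contributes $O(1)$, because $f(u)/u$ is bounded for $u>1$.

Any limit point of $\lambda$ therefore minimizes $\min_j\Psi_j(\lambda)$. At such a point $\Psi_1$ is minimal and strictly below the other $\Psi_j$, so Theorem~\ref{thm:collapse} applies.
\end{proof}

The surviving mode is thus fitted as well, in the limit, as if it were the whole dataset. This is a precise form of high quality with poor diversity.

\subsection{Collapse or maximum likelihood}\label{sec:dichotomy}

In case (a) of Theorem~\ref{thm:collapse}, the limiting objective is a multiple of KL. We now show that no other defining function offers a third possibility, even if its tails oscillate or carry logarithmic factors.

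Let $P=(1-e^{-10},e^{-10})$ and $Q=(\frac12,\frac12)$ be distributions on $\{0,1\}$. Consider two test problems on $\{1,2\}\times\{0,1\}^n$, where the first coordinate is the mode. Both have $\pi=(\frac12,\frac12)$ and $q_1=p_1$. The first has $(p_2,q_2)=(P^{\otimes n},Q^{\otimes n})$, and the second has $(p_2,q_2)=(Q^{\otimes n},P^{\otimes n})$.

\begin{theorem}\label{thm:dichotomy}
For every defining function $f$, at least one of the following holds.
\begin{enumerate}
\item[(a)] In one of the test problems, the balanced weights satisfy $\liminf_n\min(w_1,w_2)=0$.
\item[(b)] Any two regular pairs with KL rates $\bar K<\bar K'$ satisfy $D_f(p,q)<D_f(p',q')$ for all large $n$. In particular, over any regular family, limit points of minimizers of $D_f$ minimize $\bar K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose (a) fails, so that $|s_1|,|s_2|\le S$ in both problems for some $S>0$ and all $n$. Put
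\[
g(z)=-b(-z)\ \ (z\ge0),\qquad\psi(z)=e^{-z}b_+(z),\qquad\Phi(z)=\int_{-\infty}^z\psi .
\]
Differentiation shows that $\Phi(z)=e^{-z}f(e^z)$ for $z>0$. Also $f(e^{-z})\le g(z)$ for $z>0$, since $f'<0$ on $(0,1)$. So $g$ bounds the left term of \eqref{eq:split}, and $\Phi$ gives the right term. We will show that $\Phi$ varies by much more than $g$.

Since $b_+$ is nondecreasing,
\begin{equation}\label{eq:slow}
\psi(z')\ge e^{-h}\psi(z)\quad\text{for }z\le z'\le z+h,
\qquad\text{and so}\qquad\psi(z)\le e\int_z^{z+1}\psi .
\end{equation}
Let $X_n$ and $Y_n$ denote $d_2$ under $p_2$ in the first and second problem. They are random walks with positive drift and steps in $[-10,10]$. The steps of $X$ are at most $\log2$, and the drift of $Y$ is $\KLD QP>4$.

\emph{Consequences of balance.} In the first problem $B_2(S)\ge b(s_1)\ge-g(S)$, and $d_2+S\le-4n$ with $q_2$-probability tending to one. By \eqref{eq:change}, for large $n$,
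\begin{equation}\label{eq:testA}
e^S\,\E\psi(X_n+S)\ge(1-o(1))g(4n)-g(S)\ge c\,g(4n).
\end{equation}
The last step uses $g(S)/g(4n)\le g(S)/g(2S)<1$. In the second problem $B_2(-S)\le b(S)$, and $d_2-S\ge-n$ for large $n$. Enlarging the constant to cover small $n$, we get
\begin{equation}\label{eq:testB}
\E\psi(Y_n-S)\le Cg(n)\qquad\text{for all }n\ge1.
\end{equation}

\emph{Polynomial growth.} For large $N$, $Y_N-S\ge4N+20$ with probability at least $\frac12$. On this event the walk $Y_n-S$ visits each interval $(10i,10i+10]$ with $1\le i\le\lceil 4N/10\rceil$ by time $N$. By \eqref{eq:slow}, the value of $\psi$ at such a visit is at least $c\int_{10i-10}^{10i}\psi$. Summing \eqref{eq:testB} over $n\le N$ gives
\begin{equation}\label{eq:upper}
\Phi(4N)\le CNg(N).
\end{equation}
By the strong Markov property, the expected number of visits of $X$ to any unit interval is at most $\sum_{n\ge0}\Pr(|X_n|\le1)<\infty$. With \eqref{eq:slow}, this gives
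\begin{equation}\label{eq:green}
\sum_n\E\left[\psi(X_n+S)\ind_{z\le X_n+S\le z'}\right]\le C\bigl(\Phi(z'+1)-\Phi(z)\bigr)
\qquad\text{for }z<z'.
\end{equation}
Summing \eqref{eq:testA} over $N\le n\le2N$ now gives $Ng(4N)\le C\Phi(4N)$. By \eqref{eq:upper}, $g(4N)\le Cg(N)$. Iterating,
\begin{equation}\label{eq:doubling}
g(xN)\le C(1+x)^Cg(N)\qquad\text{for }x\ge0,\ N\ge1 .
\end{equation}
In particular $g$, $\Phi$ and $\psi$ grow at most polynomially.

\emph{Increments of $\Phi$.} Fix $0<x<x'$. Sum \eqref{eq:testA} over those $n$ for which $\E X_n$ lies in the middle third of $[xN,x'N]$. There are at least $cN$ of them, and each has $g(4n)\ge cg(N)$ by \eqref{eq:doubling}. The event $X_n+S\notin[xN,x'N-1]$ has exponentially small probability, so its total contribution is $o(1)$. By \eqref{eq:green}, for large $N$,
\begin{equation}\label{eq:increment}
\Phi(x'N)-\Phi(xN)\ge cNg(N).
\end{equation}

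\emph{Conclusion.} Choose $\bar K<x<x'<\bar K'$. By \eqref{eq:doubling} and Lemma~\ref{lem:ld}(a), the left term of \eqref{eq:split} is $O(g(n))$. The same lemma and the polynomial growth of $\Phi$ control the right term, giving
\[
D_f(p,q)\le\Phi(xn)+O(g(n)),\qquad D_f(p',q')\ge\Phi(x'n)-o(1).
\]
Now (b) follows from \eqref{eq:increment}.
\end{proof}

\section{Mode collapse without model mismatch}\label{sec:dynamics}

A generator that can represent the data exactly still fits it poorly at initialization. In this section we show that this is enough to cause a long-lived collapse.

Take data in $\{1,\dots,k\}\times\reals^n$, with $p_j=\normal(m_j^*,I)$ and $q_j=\normal(m_j,I)$. Let $v_j=\|m_j-m_j^*\|^2$. Under $q_j$ the log ratio $d_j$ has law $\normal(-v_j/2,v_j)$. For a standard normal $Z$ write
\[
B(s,v)=\E\,b(s-v/2+\sqrt v\,Z),\qquad B'=\partial B/\partial s .
\]
The gradient of $d_j$ in data space is the constant $m_j^*-m_j$. Gradient flow of $D_f$ in the means is therefore $\dot m_j=-h_j(m_j-m_j^*)$, and
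\begin{equation}\label{eq:flow}
\dot v_j=-2h_jv_j,\qquad h_j=w_jB'(s_j,v_j)>0 .
\end{equation}
In particular $q=p$ is the only stationary point with positive weights. Let $T_j$ be the first time that $v_j\le1$. We assume
\begin{equation}\label{eq:init}
v_j(0)/n\to a_j\in(0,\infty)\ \text{ for all }j,\qquad
\frac{v_j(0)-v_1(0)}{\log n}\to\infty\ \text{ for }j\ge2 .
\end{equation}
If the initial errors $m_j-m_j^*$ are independent standard normal vectors, then the gaps are of order $\sqrt n$, so \eqref{eq:init} holds in probability after relabeling.

\begin{theorem}\label{thm:time}
Assume \eqref{eq:init}, and run \eqref{eq:flow} with the weights balanced at all times. If $R\ge2$, then every $T_j=O(\log n)$. If $R<2$, then for every $j\ge2$,
\[
\log T_j=\kappa\,v_j(0)+o(n),\qquad\kappa=\tfrac12\max(1,L-1)\min(1,2-R).
\]
In that case $w_j$ is exponentially small for $T_1\le t\le e^{(\kappa-\eps)v_j(0)}$, for each $\eps>0$. If also $L\ge2$, then $T_1=O(\log n)$.
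\end{theorem}

The proof is in \sref{sec:time-proof}. Keeping the weights balanced is an idealization, much like keeping the critic optimal. For non-saturating training we also prove collapse under ordinary gradient flow in all parameters (\sref{sec:plain-proof}).

\begin{proposition}\label{prop:plain}
Let $k=2$, $\pi=(\frac12,\frac12)$ and $w_1=\sigma(\theta)$. Assume \eqref{eq:init}, and start from the correct weights, $\theta=0$. Under gradient flow of softened reverse KL in $(\theta,m_1,m_2)$, there is $c>0$ such that, for large $n$ and all $2\le t\le e^{cn}$,
\[
v_1(t)\le v_1(0)e^{-t},\qquad v_2(t)\ge cn,\qquad w_2(t)\le\frac{1}{cnt}.
\]
\end{proposition}

\section{Discussion}

Table~\ref{tab:summary} collects the results for common divergences. In this section we relate them to earlier work and consider what they imply for practice.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
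\toprule
divergence&$(L,R)$&limiting objective&surviving modes&recovery time\\
\midrule
KL&$(1,2)$&KL&all&$O(\log n)$\\
Pearson $\chi^2$&$(0,3)$&R\'enyi, order 2&worst fitted&$O(\log n)$\\
Jeffreys&$(2,2)$&Jeffreys&least reverse KL&$O(\log n)$\\
squared Hellinger&$(\frac32,\frac32)$&Bhattacharyya&best fitted&$e^{v/4}$\\
Jensen--Shannon&$(1,1)$&Chernoff&best fitted&$e^{v/2}$\\
reverse KL&$(2,1)$&reverse KL&best fitted&$e^{v/2}$\\
softened reverse KL&$(2,0)$&reverse KL&best fitted&$e^{v/2}$\\
Neyman $\chi^2$&$(3,0)$&reverse R\'enyi, order 2&best fitted&$e^{v}$\\
\bottomrule
\end{tabular}
\caption{High-dimensional behavior according to Theorems~\ref{thm:limit}, \ref{thm:collapse} and \ref{thm:time}. Here $v$ is the initial squared error of a dropped mode, and exponential times are given up to a factor $e^{o(n)}$.}
\label{tab:summary}
\end{table}

\subsection{Previous discussion of mode collapse}

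\citet{shannon2020} introduced tail weights, and we use their formulation and their split into left and right mismatches. Our results support their explanation of poor diversity and their comparison of softened reverse KL with reverse KL. Their proposed remedy has a limited effect. Raising the right tail weight to $3/2$ replaces the recovery time by roughly its square root, but does not prevent collapse.

\citet{li2023} give conditions under which an f-divergence is mode-seeking, with guarantees for a symmetric unimodal distribution fitted to a mixture. A recent preprint, \emph{Optimal Gaussian approximations can jump in R\'enyi variational inference} (arXiv:2612.45843), studies which components a single Gaussian covers. \citet{salmona2022} show that Lipschitz generators have difficulty fitting separated modes. In these works covering several modes has a cost. Here it is free, and the divergence removes modes anyway.

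For $\alpha$-divergences, which have $L+R=3$, the balance equation has the explicit solution $w_j\propto\pi_j(\E_{q_j}e^{\alpha d_j})^{1/\alpha}$. This is the formula of \citet{minka2005} for the optimal scale of an approximation, applied to each mode. Those cases of Theorem~\ref{thm:collapse}, including reverse KL as a limit, should be regarded as known. They include neither standard GAN objective. \citet{soletskyi2024} identify vanishing weights as a mechanism of collapse in reverse KL gradient flow on Gaussian mixtures. That mechanism is the one at work in \sref{sec:dynamics}. Theorem~\ref{thm:time} determines which tail weights produce it and how long it lasts.

Theorem~\ref{thm:limit} is a standard kind of large deviation calculation in the tradition of \citet{chernoff1952}. The i.i.d.\ Jensen--Shannon case corresponds to the posterior entropy asymptotics of \citet{kanaya1995}. \citet{mu2021} show that R\'enyi divergences govern the comparison of repeated experiments. We are not aware of an earlier classification like Theorem~\ref{thm:collapse}, or of a result like Theorem~\ref{thm:dichotomy} covering every f-divergence.

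\subsection{Practical implications}

Our results describe population training with an optimal critic, and the dynamical results are for Gaussian modes in continuous time. They do not cover the regularized critics used in practice, whose outputs can be far smaller than the true log ratio. Within these limits they suggest the following.
\begin{itemize}
\item Collapse need not be an optimization failure. In Corollary~\ref{cor:shared} it is the global optimum, so a more accurate critic or optimizer would not remove it.
\item A search for a better fixed $f$ is unlikely to solve the problem. By Theorem~\ref{thm:dichotomy}, any $f$ that always retains the modes fits each mode as maximum likelihood does.
\item The mechanism requires the generator to be able to reweight modes. Fixing the weights, as a class-conditional generator does, disables it across classes. It can still act within a class.
\item Under non-saturating training, \eqref{eq:finite} predicts that the missing modes are those the generator would draw least well. Sample quality should then overstate how well the generator can model the dataset as a whole.
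\end{itemize}

\appendix

\section{Time to recover a dropped mode}\label{sec:time-proof}

In this section we prove Theorem~\ref{thm:time}. The balanced weights are continuously differentiable in the means because $B'>0$, so the flow is well defined.

Suppose first that $R\ge2$. Then $b'(z)\ge ce^z$ for $z\ge\min_j\log\pi_j$. Since $s_j\ge\log\pi_j$,
\[
h_j\ge c\,w_j\E_{q_j}\left[e^{d_j+s_j}\ind_{d_j\ge0}\right]
=c\,\pi_j\,p_j(d_j\ge0)\ge c\,\pi_j/2 .
\]
Hence $T_j=O(\log n)$.

From now on $R<2$. We define $\Gamma$ using $\Lambda(\alpha)=\alpha(\alpha-1)/2$, and note that $\kappa=(1-l_0)(1-r_0)/2$. Fix $\beta\in(r_0,1)$. For $z\sim\normal(s-v/2,v)$, \eqref{eq:bounds} gives
\begin{equation}\label{eq:positive}
\E\,b_+(z)\le C\,\E e^{\beta z}=Ce^{\beta s-\beta(1-\beta)v/2}.
\end{equation}

\paragraph{Only the first mode moves before $T_1$.}
Consider times at which $v_1\ge1$ and $v_j\ge v_j(0)-1$ for all $j\ge2$. At these times $\Delta=v_j-v_1$ satisfies $\Delta/\log n\to\infty$ uniformly. We claim that for every fixed $H$ and large $n$,
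\begin{equation}\label{eq:gap}
B(H\log n,v_j)<B(\log\pi_1,v_1).
\end{equation}

If $L<2$, put $\gamma=-\Gamma_{l,r}(0)>0$. For $|s|=O(\log n)$ and $1\le v\le Cn$ we have
\begin{equation}\label{eq:poly}
B(s,v)-b(-\infty)=e^{-\gamma v+O(\log n)},\qquad B'(s,v)=e^{-\gamma v+O(\log n)} .
\end{equation}
To see this, note that each integrand lies between $ce^{\chi(z)}$ and $C(1+|z|)e^{\chi(z)}$, with $\chi$ as in Lemma~\ref{lem:ld} and slopes $(l,r_0)$ or $(l,r)$. Removing the shift $s$ costs a polynomial factor. For the upper bound, use $1+|z|\le ve^{|z|/v}$, and use $\E e^{\chi(d)}\le2e^{v\Gamma_{x,y}(0)}$, which holds for any slopes $(x,y)$. Changing the slopes by $1/v$ changes this exponent by $O(1)$. For the lower bound, integrate over a unit interval around the maximizer of $\chi(z)-(z+v/2)^2/(2v)$. The maximum is $-\gamma v$, and the slope on that interval is bounded. This proves \eqref{eq:poly}, and \eqref{eq:gap} follows.

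If $L=2$, let $\tilde b(z)$ equal $b(z)$ for $z\le0$ and $z$ for $z>0$. Its slope lies between two positive constants, and $|b-\tilde b|\le Ce^{\beta z}$. So replacing $b$ by $\tilde b$ changes each side of \eqref{eq:gap} by $O(1)$. Using the same $Z$ on both sides, the left side minus the right is at most
\[
-c\Delta+C\log n+C(\sqrt{v_j}-\sqrt{v_1}).
\]
This is negative because $\sqrt{v_j}-\sqrt{v_1}\le\Delta/\sqrt{v_j}=o(\Delta)$.

If $L>2$, then by \eqref{eq:bounds} the left side of \eqref{eq:gap} is at most $Cn^H-cn^{lH}e^{\Lambda(l)v_j}$, and the right side is at least $-Ce^{\Lambda(l)v_1}$. Since $\Lambda(l)>0$, \eqref{eq:gap} holds again.

By \eqref{eq:level} and \eqref{eq:gap}, $w_j\le n^{-H}$ for $j\ge2$, and so $\log\pi_1\le s_1\le0$. We next compare speeds.
\begin{itemize}
\item If $L<2$, then $b'\le C(b-b(-\infty))$. Applying \eqref{eq:poly} to the first mode gives
$h_j\le Cw_j(\mu-b(-\infty))\le n^{C}w_jh_1$, with $C$ independent of $H$.
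\item If $L\ge2$, then $b'\le C(1+|b|)$ and $|b|=2b_+-b$. With \eqref{eq:positive} this gives $h_j\le Cw_j(1+|\mu|)+e^{-cn}$. Since $b'\ge c$ on $(-\infty,0]$, we have $h_1\ge c$. Also $|\mu|\le Cnh_1$, because $b_-\le C|z|$ when $L=2$ and $b_-\le Cb'$ when $L>2$.
\end{itemize}
For $H$ large, both cases give $h_j\le n^{-2}h_1$. By \eqref{eq:flow}, $\log v_j$ then falls by at most $n^{-2}\log v_1(0)$. So the condition $v_j\ge v_j(0)-1$ persists until $T_1$.

If $L\ge2$, then $h_1\ge c$ gives $T_1=O(\log n)$. If $L<2$, then \eqref{eq:poly} gives $T_1\le n^Ce^{\gamma v_1(0)}$, and
\[
\gamma\le\max_{\alpha\ge r_0}\alpha(1-\alpha)/2\le(1-r_0)/2=\kappa .
\]
In both cases $T_1\le e^{\kappa v_j(0)+o(n)}$.

\paragraph{The speed of a dropped mode after $T_1$.}
By \eqref{eq:positive}, $B(0,v)\to b(-\infty)$ as $v\to\infty$. After $T_1$ we have $v_1\le1$, so \eqref{eq:level} confines $\mu$ to
\[
J=\Bigl[\min_{v\le1}B(\log\pi_1,v),\ \sup_vB(0,v)\Bigr],
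\]
a compact subset of $(b(-\infty),b(\infty))$. We claim that if $v\to\infty$ with $B(s,v)\in J$, then
\begin{equation}\label{eq:shift}
s/v\to\tau_0=(1-l_0-r_0)/2>0 .
\end{equation}

Let $z\sim\normal(xv,v)$, so that $\E e^{\alpha z}=e^{v\alpha(x+\alpha/2)}$, and fix $x>-(l_0+r_0)/2$. We show that $\E b(z)\to b(\infty)$, using \eqref{eq:bounds}.
\begin{itemize}
\item If $r>0$, then $\E b_+(z)$ grows with exponent $r(x+r/2)>0$. The term $\E b_-(z)$ is $O(v)$ if $l\ge0$. If $l<0$, its exponent is at most $l(x+l/2)$, which is smaller by $(r-l)(x+(l+r)/2)>0$.
\item If $r\le0$, then $x>0$, so $\E b_+(z)\to b(\infty)$. Also $\E b_-(z)\to0$, taking $\alpha=l$ if $l<0$ and a negative $\alpha$ near zero otherwise.
\end{itemize}
Replacing $b(z)$ by $-b(-z)$ sends $(l,r)$ to $(-r,-l)$, and the same argument shows that $\E b(z)\to b(-\infty)$ for $x<-(l_0+r_0)/2$. Since $x=s/v-\frac12$ and $B$ is increasing in $s$, \eqref{eq:shift} follows.

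Lemma~\ref{lem:ld}, with $v$ in place of $n$, now gives $v^{-1}\log B'(s,v)\to\Gamma_{l,r}(\tau_0)$. The function being optimized in $\Gamma_{l,r}(\tau_0)$ is $\alpha(\alpha-l_0-r_0)/2$, which equals $-l_0r_0/2$ at both $l_0$ and $r_0$. If $l<r$, then $[l,r]$ lies in $[l_0,r_0]$ and contains one of its endpoints, so the maximum is $-l_0r_0/2$. If $r\le l$, the minimum is attained at the point of $[r,l]$ nearest zero and equals $0=-l_0r_0/2$. Thus
\[
v^{-1}\log\bigl(e^{-s}B'(s,v)\bigr)\to-\tau_0-l_0r_0/2=-\kappa .
\]

This holds along every such sequence, and hence uniformly over $\mu\in J$. For bounded $v$ the speed is bounded above and below by compactness. So for each $\eps>0$ and $T_1\le t\le T_j$,
\[
c\,e^{-(\kappa+\eps)v_j}\le h_j\le Ce^{-(\kappa-\eps)v_j}.
\]
Integrating \eqref{eq:flow} gives
\[
T_j-T_1=\int_1^{v_j(T_1)}\frac{dv}{2vh_j}=e^{\kappa v_j(0)+o(n)}.
\]
The same bound, with $\eps/2$, shows that $v_j=v_j(0)-O(1)$ up to time $e^{(\kappa-\eps)v_j(0)}$. By \eqref{eq:shift}, $w_j$ is exponentially small from $T_1$ until then. \qed

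\section{Simultaneous training of weights and means}\label{sec:plain-proof}

In this section we prove Proposition~\ref{prop:plain}. Here $b(z)=2\log\sigma(z)+2\log2$, and the flow is
\[
\dot\theta=w_1w_2G,\qquad\dot v_j=-4w_j\eta_jv_j,
\]
where $G=B(s_1,v_1)-B(s_2,v_2)$ and $\eta_j=\E_{q_j}\sigma(-d_j-s_j)\le1$.

Let $\Delta=v_2-v_1$. While $\theta\ge0$ we have $s_1\le0\le s_2$ and $s_2-s_1=\theta$. The two bounds used for \eqref{eq:finite} then give
\begin{equation}\label{eq:force}
\Delta-2\theta-2\log2\le G\le Cn .
\end{equation}
Also $\eta_1\ge\frac12$, because $d_1+s_1$ is symmetric about a nonpositive mean. Since $\sigma(z)\le e^{z/2}$, we also have $\eta_1\ge1-e^{-v_1/8}$.

While $t\le1$ and $0\le\theta\le\log8$, both $v_j$ are of order $n$, and $\log(v_2/v_1)$ decreases at a rate of at most $4e^{-cn}$. By \eqref{eq:init}, $\Delta\to\infty$ uniformly in this range. So \eqref{eq:force} shows that $\theta$ increases to $\log8$ in time $o(1)$.

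From then on, consider times at which $v_2\ge e^{-3}v_2(0)$. While $\theta\ge\log8$ we have $w_1\eta_1\ge4/9$ and $w_2\eta_2\le1/9$. Thus $\log v_1$ falls at rate at least $16/9$, and $\log(v_2/v_1)$ rises at rate at least $4/3$. In particular $\Delta=v_2(1-v_1/v_2)$ stays large, so by \eqref{eq:force} $\theta$ cannot fall below $\log8$.

At time $1$ we have $v_2\ge e^{-1}v_2(0)$. For $t\ge1$ we have $\Delta\ge v_2/2\ge c_1n$ for some constant $c_1>0$. Until $\theta$ reaches $c_1n/8$, \eqref{eq:force} gives $\dot\theta\ge c_1nw_2/2$, and so
\[
-\frac{d}{dt}\log v_2\le4w_2\le\frac{8\dot\theta}{c_1n}.
\]
Thus $\log v_2$ falls by at most $1$ more, and $v_2\ge e^{-3}v_2(0)$ does hold throughout this period.

Finally, $\frac{d}{dt}e^\theta=w_1^2G$. This is at most $Cn$ from time zero, and at least $cn$ from time $1$ until the period ends. The upper bound shows that the period lasts for a time exponential in $n$. The lower bound gives $w_2\le e^{-\theta}\le1/(cn(t-1))$ during it. \qed

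\end{document}
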